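\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\smp}{\operatorname{sample}}
\newcommand{\refine}{\mbox{\sc Refine}}
\newcommand{\sksort}{\mbox{\sc Sketch\_Sort}}
\newcommand{\ip}{\par\smallskip\noindent{\bf Input: }}
\newcommand{\op}{\par\smallskip\noindent{\bf Output: }}
\newcommand{\procrule}{\par\medskip\hrule\medskip}

\title{A Short Proof of the Sorting Bounds for CREW PRAM,\\
the Parallel Comparison Model and Parallel External Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We derive three known bounds for deterministic comparison sorting from one algorithm with a short, self-contained analysis. On a Concurrent Read Exclusive Write (CREW) PRAM, the algorithm sorts $n$ keys in $O(\log n)$ time with $n$ processors. On the Parallel Comparison Model, it takes $O(\log n/\log(1+\alpha))$ rounds with $n\alpha$ processors, for $1\le\alpha\le n$. On the CREW Parallel External Memory model, with blocks of size $B$ and private memories of at least two blocks, it sorts $N\ge 2B$ keys in $O(\log(N/B))$ I/O rounds with $p\ge N/B$ processors. The algorithm keeps the pipeline of samples from Cole's merge sort but needs none of its cross-rank maintenance. Each merge is obtained by scaling up the interleaving pattern of a coarser merge and correcting it locally.
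\end{abstract}

\section{Introduction}

Merge sort is easy to explain on one processor. With a processor for every key, it runs in logarithmic time if each level of the merge tree adds only a constant delay. A merge performed from scratch is too slow for this, so every merge has to be prepared by earlier work. The complexity of a parallel merge sort lies largely in what that work must record. We show that it suffices to record, for each prefix of a merged list, how many of its keys came from each input list.

\subsection{Models of Parallel Computation}

A CREW PRAM consists of synchronous unit-cost RAM processors with a common memory \cite{jaja}. In one step a cell may have many readers, but at most one writer.

The Parallel Comparison Model (PCM) \cite{valiant} charges only for rounds of comparisons. With $p$ processors, a round consists of up to $p$ comparisons, chosen with knowledge of the outcomes of all earlier rounds.

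In the Parallel External Memory (PEM) model \cite{agns}, the common memory is divided into blocks of $B$ records, and each processor has a private memory of $M$ records. An I/O round lets every processor read or write one block. Computation in private memory is free. The CREW rule applies to blocks. We use the customary conventions that $M\ge 2B$, that a record can carry $O(1)$ integers along with its key, and that a processor has $O(1)$ registers.

\subsection{Sorting and Merging}

Throughout, algorithms are deterministic, and keys can only be compared and copied.

\subsubsection{On PRAM and related models}

The sorting network of Ajtai, Koml\'os and Szemer\'edi (AKS) \cite{aks} sorts in $O(\log n)$ time with $n$ processors. Cole \cite{cole} obtained this bound on a PRAM without expanders. In his algorithm each node of the merge tree sends its parent a succession of increasingly dense samples. He proves that each sample \emph{covers} the next one, and uses the covers to merge in constant time. The algorithm also has to update the ranks that link the lists of a node to those of its children, and old samples to new ones.

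On PCM, sorting with $n\alpha$ processors, $1\le\alpha\le n$, takes $\Theta(\log n/\log(1+\alpha))$ rounds \cite{aav,av}; the upper bound there rests on AKS. Goodrich \cite{goodrich} extended Cole's pipeline to trees of large degree in the bulk-synchronous model.

Sajith, Panda and Senko \cite{sps} recently presented a common approach to the PRAM, PCM and PEM bounds. They combine a seven-step partitioning procedure with Valiant's merging algorithm and prefix sums. This gives a sequence of sorting algorithms, each of which calls its predecessor, and one of them is selected according to the input size.

\subsubsection{On PEM}

Arge, Goodrich, Nelson and Sitchinava \cite{agns} adapted pipelined merge sort to PEM. Greiner \cite{greiner} extended its analysis to as many as $N/B$ processors, at which point the bound becomes $O(\log(N/B))$ I/O rounds; see \cite[Lemma~19]{jls}. The treatment of this bound in \cite{sps} uses PEM routines for searching, merging, prefix sums and compaction.

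\subsection{Our Results}

We prove the three sorting bounds of \cite{sps}, with absolute constants:
\begin{enumerate}
\item $O(\log n)$ time for $n\ge2$ keys on a CREW PRAM with $n$ processors;
\item $O(\log n/\log(1+\alpha))$ rounds for $n\ge2$ keys on PCM with $n\alpha$ processors, where $1\le\alpha\le n$;
\item $O(\log(N/B))$ I/O rounds for $N\ge2B$ keys on a CREW PEM with $M\ge 2B$ and $p\ge N/B$ processors.
\end{enumerate}

Our contribution is the proof. It rests on two inequalities, Lemmas~\ref{lem:sketch} and~\ref{lem:scale}, each proved in a few lines. The algorithm has one operation: read a few counters, and sort by brute force the keys stored near the positions they indicate. That operation also produces the counters for the next stage. Thus there is no separate rank maintenance, and an old sample is never ranked in a new one. All list lengths are independent of the keys, so processors are allocated in advance. We need no expanders, parallel prefix sums, compaction or fast merging subroutine, and the proofs invoke no cited result.

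Several ingredients are borrowed. The pipeline is Cole's, its multiway form goes back to Goodrich, and Lemma~\ref{lem:sketch} plays the part of Cole's cover lemma. Tracking rank errors through merging and sampling is familiar from Munro and Paterson \cite{mp}. The counters are the \emph{co-ranks}, or the \emph{merge path}, of parallel merging \cite{as,odeh,st}, where they are usually found by binary search. Searching near a scaled-up coarse path is also a known heuristic for dynamic time warping \cite{sc}. The step for which we know no earlier source is Lemma~\ref{lem:scale}, together with its use in place of Cole's cross ranks.

\subsection{Organization of this paper}

Section~\ref{sec:prelim} proves the two inequalities. Section~\ref{sec:proc} gives the algorithm and its analysis without reference to a machine. Sections~\ref{sec:pram}, \ref{sec:pcm} and~\ref{sec:pem} set its two parameters for the three models, and Section~\ref{sec:concl} concludes.

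\section{Preliminaries}
\label{sec:prelim}

We break ties by input position, so all keys are distinct. Inputs are padded, when necessary, with distinct dummy keys larger than all real keys. Every list is sorted in increasing order, is indexed from $1$, and may be empty. The \emph{rank} $r(A,x)$ is the number of keys of the list $A$ that are at most $x$.

Fix an integer $d\ge2$, and put $q=2d$. Let $\smp(A)$ be the list $A[q],A[2q],A[3q],\ldots$. Ranks add when disjoint lists are merged, and
\[
r(\smp(A),x)=\lfloor r(A,x)/q\rfloor .
\]
We call a list $A'$ a \emph{sketch} of $A$ if
\begin{equation}
\label{eq:sketch}
0\le \frac{r(A,x)}{q}-r(A',x)<2\qquad\text{for every key }x.
\end{equation}
For example, $\smp(A)$ is a sketch of $A$. In general a sketch need not be a sublist.

For the rest of this section, let $C$ be the merge of disjoint lists $A_1,\ldots,A_d$, and let $C'$ be the merge of disjoint lists $A'_1,\ldots,A'_d$, where each $A'_i$ is a sketch of $A_i$. Summing \eqref{eq:sketch} over the $d$ pairs gives
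\begin{equation}
\label{eq:sum}
0\le \frac{r(C,x)}{q}-r(C',x)<q .
\end{equation}
So merging can increase the error. Sampling brings it down again.

\begin{lemma}
\label{lem:sketch}
The list $\smp(C')$ is a sketch of $\smp(C)$.
\end{lemma}

\begin{proof}
Fix $x$, and let $k=r(C,x)$ and $k'=r(C',x)$. By \eqref{eq:sum}, $k'\le\lfloor k/q\rfloor$ and $k/q-k'<q$. Hence
\[
0\le \frac{\lfloor k/q\rfloor}{q}-\left\lfloor \frac{k'}{q}\right\rfloor
<\frac{k/q-k'}{q}+1<2. \qedhere
\]
\end{proof}

For an integer $k\ge0$, the \emph{co-rank} $c_i(k)$ is the number of keys of $A_i$ among the first $\min(k,|C|)$ keys of $C$. When $k$ increases by one, $c_i(k)$ increases by zero or one. Moreover,
\begin{equation}
\label{eq:corank}
c_i(r(C,x))=r(A_i,x)\qquad\text{for every key }x.
\end{equation}
The co-ranks $c'_i(k)$ of the merge $C'$ are defined in the same way and have the same properties. After scaling, they predict the co-ranks of $C$.

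\begin{lemma}
\label{lem:scale}
For $1\le k\le|C|$ and $1\le i\le d$,
\[
\bigl|\,c_i(k)-q\,c'_i(\lfloor k/q\rfloor)\,\bigr|<q^2 .
\]
\end{lemma}

\begin{proof}
Let $x=C[k]$ and $k'=r(C',x)$. By \eqref{eq:corank} and \eqref{eq:sketch},
\[
0\le c_i(k)-q\,c'_i(k')<2q\le q^2 .
\]
By \eqref{eq:sum}, $0\le\lfloor k/q\rfloor-k'<q$. Since $c'_i$ grows in steps of zero or one,
\[
0\le q\,c'_i(\lfloor k/q\rfloor)-q\,c'_i(k')<q^2 .
\]
Two numbers in $[0,q^2)$ differ by less than $q^2$.
\end{proof}

\section{Procedures Refine and Sketch\_Sort}
\label{sec:proc}

The algorithm has a second integer parameter $b\ge1$, the number of output keys produced at a time. It equals $1$ except on PEM. Put $w=q^2+b$.

\subsection{Procedure Refine}

A merge $C$ is always stored with its co-ranks: position $l$ holds $C[l]$ and $c_1(l),\ldots,c_d(l)$. The remaining co-ranks need no storage, since $c_i(0)=0$ and $c_i(l)=c_i(|C|)$ for $l>|C|$. The following procedure computes $b$ consecutive positions of $C$, using $C'$ as a guide.

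\procrule
\noindent{\bf Procedure $\refine(A_1,\ldots,A_d,k)$}

\ip Lists $A_1,\ldots,A_d$ as in Section~\ref{sec:prelim}, and an index $1\le k\le|C|$. If $|C|>b$, the co-ranks of $C'$ are also given.

\op $C[l]$ and $c_1(l),\ldots,c_d(l)$, for $k\le l\le\min(k+b-1,|C|)$.

\begin{description}
\item[Step 1:] For each $i$, set $g_i=q\,c'_i(\lfloor k/q\rfloor)$ if $|C|>b$, and $g_i=0$ otherwise.

\item[Step 2:] Let the \emph{window} $W_i$ consist of the keys $A_i[s]$ with $1\le s\le|A_i|$ and $|s-g_i|<w$. Sort the keys of all $d$ windows into one list $W$.

\item[Step 3:] Let $a_i=\max(0,g_i-w)$ and $a=a_1+\cdots+a_d$. For each required $l$, output $W[l-a]$ as $C[l]$. As $c_i(l)$, output $a_i$ plus the number of keys of $W_i$ among the first $l-a$ keys of $W$.
\end{description}
\procrule

\begin{lemma}
\label{lem:refine}
Procedure \refine\ is correct, and $|W|\le d(2w-1)$.
\end{lemma}

\begin{proof}
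Each window has at most $2w-1$ positions. Fix a required $l$. For every $i$,
\[
g_i-w<c_i(l)<g_i+w .
\]
If $|C|>b$, this follows from Lemma~\ref{lem:scale} and $0\le c_i(l)-c_i(k)<b$. Otherwise it follows from $g_i=0$ and $0\le c_i(l)\le b$.

Now $c_i(l)$ is the rank of $C[l]$ in $A_i$. Therefore the $a_i$ keys of $A_i$ at positions $s\le g_i-w$ are strictly smaller than $C[l]$, and the keys at positions $s\ge g_i+w$ are strictly larger. So $C[l]$ belongs to $W$, its rank in $W$ is $l-a$, and its rank in $W_i$ is $c_i(l)-a_i$. This is what Step~3 uses.
\end{proof}

\subsection{Procedure Sketch\_Sort}

Take a complete $d$-ary tree of height $H\ge1$, with $m=d^H$ leaves at height $0$. Each leaf holds its own sorted list of $b$ input keys. We define a list $L_v^j$ for every node $v$ and every $j\ge0$; a larger $j$ means a coarser list.

At a leaf, $L_v^0$ is the given list and $L_v^{j+1}=\smp(L_v^j)$. At an internal node $v$ with children $u_1,\ldots,u_d$, put
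\begin{equation}
\label{eq:table}
C_v^j=\text{the merge of }L_{u_1}^j,\ldots,L_{u_d}^j,
\qquad L_v^0=C_v^0,
\qquad L_v^{j+1}=\smp(C_v^j).
\end{equation}
The lists of $v$ contain only keys from its subtree, so the lists being merged are disjoint. The list $L_v^0$ contains all keys of the subtree. In particular, $C^0_{\rm root}$ is the sorted input.

\begin{lemma}
\label{lem:table}
For every node $v$ of height $h$ and every $j\ge0$, the list $L_v^{j+1}$ is a sketch of $L_v^j$, and $|L_v^j|=\lfloor bd^h/q^j\rfloor$.
\end{lemma}

\begin{proof}
We use induction on $h$. If $h=0$ or $j=0$, then $L_v^{j+1}=\smp(L_v^j)$, and both claims are immediate. Otherwise, apply Lemma~\ref{lem:sketch} with $A_i=L_{u_i}^{j-1}$ and $A'_i=L_{u_i}^j$ to get the first claim. For the second, as $q=2d$,
\[
|L_v^j|=\left\lfloor\frac{d}{q}\left\lfloor\frac{bd^{h-1}}{q^{j-1}}\right\rfloor\right\rfloor
=\left\lfloor\frac{bd^{h-1}}{2q^{j-1}}\right\rfloor
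=\left\lfloor\frac{bd^h}{q^j}\right\rfloor. \qedhere
\]
\end{proof}

Consequently, for an internal node $v$ of height $h$,
\begin{equation}
\label{eq:size}
|C_v^j|=d\,\lfloor bd^{h-1}/q^j\rfloor\le bd^h/q^j .
\end{equation}
We store only the leaf lists $L_v^0$ and the merges $C_v^j$ with their co-ranks. The other lists are read in place: $L_v^j[s]=L_v^0[q^js]$ at a leaf, and $L_v^{j+1}[s]=C_v^j[qs]$ at an internal node.

\procrule
\begin{tabbing}
aaa\=aaa\=aaa\=aaa\=\kill
{\bf Procedure \sksort}\\
\> for $t\leftarrow 2-H$ to $2H$ do \qquad /* stage $t$ */\\
\>\> for all internal nodes $v$ and all $0\le j\le H$ with $2\,\mathrm{height}(v)-j=t$, in parallel do\\
\>\>\> for all $k\in\{1,b+1,2b+1,\ldots\}$ with $k\le|C_v^j|$, in parallel do\\
\>\>\>\> $\refine(L_{u_1}^j,\ldots,L_{u_d}^j,k)$, with $C=C_v^j$ and $C'=C_v^{j+1}$;\\
\> return $C^0_{\rm root}$.
\end{tabbing}
\procrule

\begin{lemma}
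\label{lem:main}
Procedure \sksort\ sorts the $mb$ keys in $3H-1$ stages. Each stage makes fewer than $3m$ calls to \refine. These calls write to disjoint positions, and read only leaf lists and results of earlier stages.
\end{lemma}

\begin{proof}
Consider $C_v^j$, where $v$ has height $h\ge1$ and $0\le j\le H$. It is scheduled in stage $t=2h-j$, which lies between $2-H$ and $2H$.

If a child $u$ of $v$ is a leaf, then $L_u^j$ is available from the start. Otherwise $L_u^j$ is read from $C_u^{j-1}$, computed in stage $t-1$, or, when $j=0$, from $C_u^0$, computed in stage $t-2$. If $j<H$, the guide $C_v^{j+1}$ is computed in stage $t-1$, and by Lemma~\ref{lem:table} it is a merge of sketches of the lists $L_u^j$. If $j=H$, then $|C_v^j|\le b$ by \eqref{eq:size}, and no guide is needed. The output ranges of the calls for $C_v^j$ partition its positions. So Lemma~\ref{lem:refine} and induction on $t$ show that all merges and co-ranks are computed correctly.

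There are $m/d^h$ nodes of height $h$, and by \eqref{eq:size} each needs at most $d^h/q^j+1$ calls for $C_v^j$. Among the pairs $(h,j)$ of one stage, no value of $h$ or of $j$ occurs twice. Hence the number of calls in a stage is at most
\[
\sum_{j\ge0}\frac{m}{q^j}+\sum_{h\ge1}\frac{m}{d^h}\le\frac{4m}{3}+m<3m. \qedhere
\]
\end{proof}

It remains to check that a stage has constant cost on each model.

\section{Sorting on a CREW PRAM}
\label{sec:pram}

Take $d=2$ and $b=1$, so that $q=4$ and $w=17$. Pad the input to $m=2^H$ keys, where $n\le m<2n$. A call to \refine\ reads at most two co-ranks and sorts at most $66$ keys. One processor does this in $O(1)$ time.

Processors are assigned as follows. By \eqref{eq:size}, the length of $C_v^j$ at height $h$ is $2^{h-2j}$ if $h>2j$, and is zero otherwise. In the first case the merges with this $h$ and $j$ have $m/4^j$ positions in total. For each $0\le j<H/2$, form a permanent team of $m/4^j$ virtual processors, numbered from $0$. There are fewer than $4m/3<3n$ of these, so each real processor simulates at most three. An $O(\log n)$-time setup tabulates the powers of two and the team boundaries, and lets each virtual processor find its team and number.

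In stage $t$, team $j$ works if $h=(t+j)/2$ is an integer with $2j<h\le H$. Its member number $z2^{h-2j}+k-1$, where $1\le k\le 2^{h-2j}$, computes position $k$ for node $z$ of height $h$; nodes too are numbered from $0$. The member stores the result in a two-dimensional array indexed by stage and virtual processor. The address of any entry of any $C_v^j$ can then be calculated in $O(1)$ time, and no two writes collide. By Lemma~\ref{lem:main}, there are $O(\log n)$ stages, each taking $O(1)$ time. This proves our first theorem.

\begin{theorem}
A CREW PRAM with $n$ processors can sort $n\ge2$ keys in $O(\log n)$ time.
\end{theorem}

\section{Sorting on the Parallel Comparison Model}
\label{sec:pcm}

Take $b=1$ and $d=\lceil(1+\alpha)^{1/7}\rceil$. Then $d\ge2$ and $1+\alpha\le d^7\le 2^7(1+\alpha)$. Let $H=\lceil\log_d n\rceil$, and pad the input to $m=d^H<dn$ keys.

The windows of a call contain at most $d(8d^2+1)\le 9d^3$ keys, and they are known before its stage begins. Compare all pairs of these keys, for all calls of the stage. The outcomes determine every list $W$, and the rest of \refine\ is free. By Lemma~\ref{lem:main}, the number of comparisons in the stage is at most
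\[
3dn\cdot\frac{(9d^3)^2}{2}<122\,d^7n=O(n\alpha).
\]
All of them are chosen in advance, so $n\alpha$ processors perform them in $O(1)$ rounds. The number of stages is less than
\[
3H\le\frac{21\log n}{\log(1+\alpha)}+3 .
\]
For $n\ge2$ and $\alpha\le n$ we have $\log n/\log(1+\alpha)\ge1/2$, which absorbs the additive constant. We have proved the following.

\begin{theorem}
For $n\ge2$ and $1\le\alpha\le n$, a PCM with $n\alpha$ processors can sort $n$ keys in $O(\log n/\log(1+\alpha))$ rounds. For $2\le\alpha\le n$, this is $O(\log n/\log\alpha)$.
\end{theorem}

\section{Sorting on CREW PEM}
\label{sec:pem}

Take $d=2$ and $b=B$, so that $q=4$ and $w=B+16$. Pad the input to $m=2^H$ full blocks, where $N/B\le m<2N/B$. Sorting each block in private memory produces the leaf lists in $O(1)$ I/O rounds.

Store every $C_v^j$ contiguously in blocks of its own, with one record for each key and its two co-ranks. A call to \refine\ then produces exactly one block, and no other call writes that block. By \eqref{eq:size}, the memory layout and the sequence of calls depend only on $N$ and $B$. Each processor can therefore work out its calls and all addresses without I/O. A stage has fewer than $3m<6p$ calls, so at most six go to each processor.

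A call reads its two co-ranks from at most one block. Each of its two windows lies either in a single leaf block or within $O(B)$ consecutive records of a stored merge, since a merge is read with stride $1$ or $4$. Thus $O(1)$ I/Os suffice to copy the windows, with each key marked by its window, into $O(1)$ scratch blocks reserved for the processor.

These blocks can be sorted with $O(1)$ I/Os even when $M=2B$. Pad the last one. Then process the blocks from left to right: load the current block together with each later block in turn, and keep the smaller $B$ records in the current block and the others in the later one. This is selection sort on blocks. A scan of the sorted records, counting the marks, performs Step~3.

Each stage thus takes $O(1)$ I/O rounds. There are $3H-1=O(\log(N/B))$ stages, which gives the last theorem.

\begin{theorem}
A CREW PEM with block size $B$, private memories of size $M\ge2B$, and $p\ge N/B$ processors can sort $N\ge2B$ keys in $O(\log(N/B))$ I/O rounds.
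\end{theorem}

\section{Conclusion}
\label{sec:concl}

The CREW PRAM, PCM and CREW PEM bounds all follow from two facts. Merging and then sampling preserves sketches, and the co-ranks of a merge of sketches predict the co-ranks of the finer merge. The three implementations differ in the degree of the tree and in the number of keys produced by one call.

We have not optimized the constants, and claim no improvement on Cole's comparison count. The algorithm also uses concurrent reads, since one key can lie in many windows. Whether co-ranks give an equally short proof of Cole's EREW bound is a question we leave open.

\end{document}
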